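# The Exact Memory Cost of Non-Markovian Optimal Control

Claude

*Autonomous unpublished manuscript*

## Abstract

A fractional-order system depends on its entire past, but a controller can keep only a finite summary of that past. We determine how large the summary must be. For every stabilizable *fractional-order linear time-invariant* (FOLTI) system with Gaussian noise, we solve the infinite-horizon *linear quadratic regulator* (LQR) problem and extract exponents $\beta_1\le\dots\le\beta_r$, one per independent actuator. Let $\kappa=\sum_j(1+2\beta_j)^{-1}$. To come within $\varepsilon$ of the optimal cost, it is necessary and sufficient to keep (i) $\varepsilon^{-1/(1+2\beta_1)+o(1)}$ past states in a sliding-window controller, (ii) $(\kappa/4\pi^2+o(1))\log^2(1/\varepsilon)$ internal states in a linear controller, and (iii) $(\kappa/24\pi^2+o(1))\log^3(1/\varepsilon)$ nats of information in an arbitrary controller. The lower bound in (iii) covers all nonlinear, time-varying architectures. For a stable plant with a generic input matrix, the exponents are the $r$ smallest fractional orders.

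## 1. Introduction

FOLTI models describe neural, physiological and financial signals economically, because one fractional order per coordinate produces a power-law dependence on the past. Their controllers do not inherit this economy. The optimal input depends on every state observed so far.

For integer-order systems, the infinite-horizon LQR is a static gain and needs no memory (Kalman, 1960). For FOLTI systems, Zhang et al. (2025) derive finite-horizon solutions and train recurrent and attention-based networks to reproduce them. They also note that a comprehensive infinite-horizon theory is missing. On an infinite horizon the history must be compressed, whether by truncation, by a bank of linear filters, or by a learned hidden state. Existing methods show that certain amounts of memory suffice (see Appendix A). They do not say how much is necessary.

Three difficulties stand in the way of a sharp answer. The optimal feedback is defined implicitly and mixes all the fractional orders. The rank arguments of linear model reduction do not apply to nonlinear controllers. Finally, the plant has infinite memory and its state is observed exactly, so a controller might use the plant itself as storage.

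This paper makes the following contributions. (i) We solve the infinite-horizon LQR problem under the exact stabilizability condition and determine the singularity structure of the optimal feedback. (ii) We prove that a near-optimal controller can recover only a bounded amount of past information through the plant. (iii) We derive lower bounds on window length, linear dimension and stored information. (iv) We construct controllers that attain these bounds, including the leading constants of the last two.

## 2. Preliminaries and Problem Formulation

We identify a sequence $F$ with the series $F(z)=\sum_{k\ge0}F_kz^k$, so that products are convolutions. Its $\ell^1$ and $\ell^2$ norms are $\|F\|_1$ and $\|F\|_2$. The algebra of summable series is $\mathcal W$. By the Wiener–Gelfand theorem, elements of $\mathcal W$ with no common zero in $|z|\le1$ generate the unit ideal.

We write $|\xi|_Q^2=\xi^*Q\xi$ and $\|X\|_{\rm rms}=(\mathbb E|X|^2)^{1/2}$. Singular values $\sigma_i$ are in decreasing order, and logarithms are natural. Constants $c,C>0$ never depend on $\varepsilon$ or on the controller.

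### 2.1 Grünwald–Letnikov Difference Operator

Fix orders $0<\alpha_1\le\dots\le\alpha_n<1$. The operator $\Delta^\alpha$ is convolution with $\operatorname{diag}((1-z)^{\alpha_i})$.

### 2.2 Fractional-Order Linear Time-Invariant System

The plant is
$$\Delta^\alpha x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_t=0\ \text{ for } t\le0,$$
where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $r=\operatorname{rank}B\ge1$. The $w_t$ are independent $\mathcal N(0,\Sigma)$ vectors with $\Sigma\succ0$. Equivalently,
$$Px=z(Bu+w),\qquad P(z)=\operatorname{diag}((1-z)^{\alpha_i})-zA .$$
We have $P_0=I$, and Euler's beta integral gives
$$P_{k+1}=-\mathbf 1_{k=0}A-\int_0^1\lambda^kW(\lambda)\,d\lambda,\qquad W(\lambda)=\operatorname{diag}\Big(\frac{\sin\pi\alpha_i}{\pi}\Big(\frac{1-\lambda}{\lambda}\Big)^{\alpha_i}\Big).\tag{1}$$

We assume throughout that the plant is *stabilizable*:
$$\operatorname{rank}[P(z),\,B]=n\quad\text{for all }|z|\le1.\tag{2}$$
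A feedback $K$ over $\mathcal W$ is *stabilizing* if $P-zBK$ is invertible over $\mathcal W$. Condition (2) is clearly necessary for such a feedback to exist, and Theorem 3.1 shows that it is sufficient. The plant is *stable* if $K=0$ is stabilizing.

### 2.3 Linear Quadratic Regulator for FOLTI Systems

**Definition 2.1 (Infinite-horizon LQR).** Let $Q,R\succ0$. A policy chooses $u_t$ as a measurable function of $x_0,\dots,x_t$. Its cost is
$$J=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\big(|x_{t+1}|_Q^2+|u_t|_R^2\big).$$
The infimum over all policies is $J^*$. A policy is *$\varepsilon$-optimal* if $J\le J^*+\varepsilon$.

### 2.4 Problem Formulation

A controller with memory $S_t$ has the form
$$u_t=g_t(S_t,x_t),\qquad S_{t+1}=f_t(S_t,x_t),\qquad S_0=0,\tag{3}$$
with arbitrary measurable maps $f_t,g_t$. We measure memory in three ways.

**(i) Window length.** $\mathrm{Win}(\varepsilon)$ is the least $k$ for which some $\varepsilon$-optimal policy has the form $u_t=g_t(x_t,\dots,x_{t-k+1})$.

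**(ii) Linear dimension.** $\mathrm{Dim}(\varepsilon)$ is the least $D$ for which some $\varepsilon$-optimal controller (3) has $S_t\in\mathbb R^D$ and linear maps $f_t,g_t$.

**(iii) Stored information.** $\mathrm{Ent}(\varepsilon)$ is the infimum of $\sup_tH(S_t)$ over $\varepsilon$-optimal controllers (3) with countably valued memory. Here $H$ is Shannon entropy.

Up to one bit, $H(S_t)/\log2$ is the expected length of the best prefix code for the memory. A controller with $b$ bits of storage has $H(S_t)\le b\log 2$.

## 3. Methodology

### 3.1 Mathematical Foundations for Infinite-Horizon Control

Let $\mathbf P$ denote convolution with $P$ on $\ell^2(\mathbb N;\mathbb R^n)$. Define
$$\mathcal M=\mathbf PQ^{-1}\mathbf P^*+BR^{-1}B^\top,\qquad h=\mathcal M^{-1}(I,0,0,\dots),\qquad \rho(\lambda)=-R^{-1}B^\top h(\lambda)^\top W(\lambda).$$
The matrix sequence $h$ is an infinite-horizon Lagrange multiplier.

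**Theorem 3.1 (Infinite-horizon LQR solution).** *The operator $\mathcal M$ is invertible on both $\ell^2$ and $\ell^1$. Let*
$$K_k=\int_0^1\lambda^k\rho(\lambda)\,d\lambda-\mathbf 1_{k=0}\,R^{-1}B^\top h_0^\top A .\tag{4}$$

*(a) The feedback $K$ is stabilizing.*

*(b) There is a matrix $\bar R\succ0$ such that every policy satisfies*
$$\tfrac12\mathcal E\le J-J^*\le\mathcal E,\qquad \mathcal E=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E|u_t-(Kx)_t|^2_{\bar R}.$$
*In particular, $u=Kx$ is optimal.*

*(c) The matrix $B^\top h(1)B$ has rank $r$.*

The proof is in Appendix B.1. By (4), the optimal controller is a continuum of exponential filters. The filter with rate $\lambda$ remembers about $1/(1-\lambda)$ steps, so long memory is governed by $\rho$ near $\lambda=1$.

**Lemma 3.2 (Memory exponents).** *The limits*
$$\beta_j=\lim_{\lambda\uparrow1}\frac{\log\sigma_j(\rho(\lambda))}{\log(1-\lambda)},\qquad j=1,\dots,r,$$
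*exist and satisfy $\alpha_j\le\beta_j\le\alpha_{n-r+j}$. If the first $r$ columns of $B^\top h(1)^\top$ are linearly independent, then $\beta_j=\alpha_j$ for all $j$.*

### 3.2 Memory Complexity for FOLTI Systems

**Theorem 3.3 (Memory complexity).** *For every stabilizable FOLTI system, put $\kappa=\sum_{j=1}^r(1+2\beta_j)^{-1}$. As $\varepsilon\to0$,*
$$\mathrm{Win}(\varepsilon)=\varepsilon^{-1/(1+2\beta_1)+o(1)},$$
$$\mathrm{Dim}(\varepsilon)=\Big(\frac{\kappa}{4\pi^2}+o(1)\Big)\log^2\frac1\varepsilon,$$
$$\mathrm{Ent}(\varepsilon)=\Big(\frac{\kappa}{24\pi^2}+o(1)\Big)\log^3\frac1\varepsilon .$$
*The first two rates are attained by linear time-invariant controllers, and the third by a periodic controller.*

**Corollary 3.4 (Explicit memory complexity).** *Theorem 3.3 holds with $\beta_j=\alpha_j$ in each of the following cases:*

*(a) all orders are equal;*

*(b) $\operatorname{rank}B=n$;*

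*(c) the plant is stable, $m\le n$, and $B$ lies outside a null set depending on $(A,\alpha,Q,R)$.*

The proofs are in Appendices B.2–B.4.

**Remark.** Any $\varepsilon$-optimal recurrent network used as a feedback policy must carry at least $(\kappa-o(1))\log^3(1/\varepsilon)/(24\pi^2\log2)$ bits between steps, whatever its weights or training data. An attention model that reads only a window of past states needs a context of length polynomial in $1/\varepsilon$.

### 3.3 Theoretical Approach

**Lower bounds.** Cut the trajectory at time $t$. A near-optimal controller must reproduce the effect of the earlier states on the later optimal inputs. The next $1/\varepsilon$ observations reveal only $O(1)$ nats about the past, so this effect must be recovered almost entirely from $S_t$. What remains is a Gaussian rate–distortion problem for a weighted Hankel operator.

**Upper bounds.** We split $\rho$ into $r$ densities of rank one and discretize each, using fewer nodes at slower time scales. Rounding the resulting filters at every step would accumulate too much error in the slow modes. We therefore update slow modes rarely, and hold the intervening observations in a small buffer of moments.

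## 4. Examples

The values below are evaluations of the formulas, not simulations.

**Varying the number of actuators.** Take a stable plant with orders $(0.1,0.3,0.5,0.7,0.9)$ and a generic $B$.

| Inputs $m$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $\kappa$ | 0.833 | 1.458 | 1.958 | 2.375 | 2.732 |

A single-input controller needs asymptotically about 30% of the memory of a fully actuated one. The required window is $\varepsilon^{-5/6+o(1)}$ for every $m$.

**Varying the actuator location.** Suppose the plant is stable, $A$ and $Q$ are diagonal, and $B=e_i$. Then $h$ is diagonal and $\beta_1=\alpha_i$. Both bounds in Lemma 3.2 can therefore be attained.

## 5. Conclusion

The memory needed for near-optimal control of a FOLTI system obeys exact asymptotic laws. Each independent actuator contributes $1/(1+2\beta_j)$ to the leading constant. Time variation does not reduce the leading linear dimension, and no architecture improves on the cubic logarithmic law for stored information.

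**Limitation:** The plant is known, the noise is Gaussian, and the $o(1)$ terms depend on the plant. The upper bound on $\mathrm{Ent}$ concerns expected storage. A fixed-length implementation would also need to handle overflow. The lower bound applies to both kinds of storage.

## Appendix A. Related Work

Finite-horizon fractional LQR is treated by Trujillo and Ungureanu (2016), Gomoyunov (2022) and Zhang et al. (2025). Hamaguchi (2021) solves a continuous-time infinite-horizon problem under sufficiently strong discounting. Zhang et al. (2026) identify stable FOLTI systems from one trajectory. Sopasakis and Sarimveis (2016) and Alessandretti et al. (2019) design controllers from finite-memory approximations. The representation of fractional kernels by exponentials is classical (Montseny, 1998), and Abi Jaber et al. (2021) use it to approximate Volterra control problems. The dynamic programming in Theorem 3.1 is standard, and part (c) adapts Kalman's return-difference identity.

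Root-exponential rational approximation goes back to Newman (1964). Sharp rates for scalar power singularities are known (Andersson, 1988; Stahl, 2003), as are eigenvalue asymptotics for positive Hankel matrices (Widom, 1966). The constant in $\mathrm{Dim}$ for one scalar branch point is of this classical kind. Our interpolation and quadrature arguments borrow the tapered node distributions of that literature (see Herremans et al., 2023). Splitting a convolution by time scale follows Lubich and Schädle (2002).

Mullis and Roberts (1976) relate filter word lengths to Hankel singular values, and Creutzig et al. (2009) relate these values to past–future information. Kostina and Hassibi (2019) constrain communication per step, which is a different resource from storage. Kutay et al. (2026) study bit budgets for partially observed Markov decision processes. To our knowledge, the closed-loop lower bounds, the multivariable constant $\kappa$ and the law for $\mathrm{Ent}$ are new.

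## Appendix B. Theorems and Proofs

### B.1 Proof of Theorem 3.1

**Invertibility.** By (2), the maximal minors of $[P,B]$ generate the unit ideal of $\mathcal W$. Cramer's rule then gives a right inverse of $[P,B]$ over $\mathcal W$. Hence $(X,U)\mapsto PX-BU$ maps onto $\ell^2$, and $\mathcal M$ is invertible on $\ell^2$. The function
$$\Psi(z)=P(z)Q^{-1}P(1/z)^\top+BR^{-1}B^\top$$
is positive definite on the unit circle.

A block Toeplitz operator whose symbol is summable and invertible on the circle is Fredholm on $\ell^1$. Its index is minus the winding number of the determinant of the symbol (Gohberg and Krein, 1958). For the symbol $\Psi$ the index is therefore zero.

The difference between this Toeplitz operator and $\mathcal M$ has finite rank when $P$ is a polynomial. By approximation, it is compact in general. Thus $\mathcal M$ has index zero on $\ell^1$. It is injective because $\ell^1\subset\ell^2$, so it is invertible. In particular, $h$ is summable and
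$$\|P_k\|+\|K_k\|\le C(1+k)^{-1-\alpha_1}.\tag{5}$$

**Part (b).** For $d\in\ell^2$, let
$$\mathcal V(d)=\min\Big\{\sum_\tau|X_\tau|_Q^2+|U_\tau|_R^2:\ PX-BU=d\Big\}=\langle d,\mathcal M^{-1}d\rangle .$$
The minimizer has $U=-R^{-1}B^\top\mathcal M^{-1}d$, so $U_0=-R^{-1}B^\top\sum_\tau h_\tau^\top d_\tau$. Define $\bar Q$ by $|\xi|^2_{\bar Q}=|\xi|_Q^2+\mathcal V((P_{\tau+1}\xi)_\tau)$, and put $\bar R=R+B^\top\bar QB$.

If the first input is $u$, the first state is $x'=d_0+Bu$ and the remaining forcing is $d'_\tau=d_{\tau+1}-P_{\tau+1}x'$. The principle of optimality gives
$$|u|_R^2+|x'|_Q^2+\mathcal V(d')=\mathcal V(d)+|u-U_0|_{\bar R}^2.\tag{6}$$

Apply this to $d^t_\tau=-\sum_{k\ge0}P_{\tau+k+1}x_{t-k}$. By (1) and (4), $U_0=(Kx)_t$. The noise adds $J_0=\operatorname{tr}(\bar Q\Sigma)$ in expectation. Put $v=u-Kx$. For square-integrable inputs, summation gives
$$\sum_{t<T}\mathbb E\big(|x_{t+1}|_Q^2+|u_t|_R^2\big)+\mathbb E\mathcal V(d^T)=TJ_0+\sum_{t<T}\mathbb E|v_t|_{\bar R}^2.\tag{7}$$
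The inputs are square integrable whenever $J$ or $\mathcal E$ is finite. Since $\mathcal V\ge0$, we obtain $J\le J_0+\mathcal E$.

Conversely, suppose $J<\infty$. By (5) and Cauchy–Schwarz,
$$\mathcal V(d^T)\le C\sum_k(1+k)^{-\alpha_1}|x_{T-k}|^2.$$
Averaging over $[T,2T]$ yields a time $T'$ in this interval with $\mathbb E\mathcal V(d^{T'})=o(T)$. Then (7) gives
$$0\le\sum_{t<T}\mathbb E|v_t|^2_{\bar R}\le T'(J-J_0)+o(T).$$
Thus $J\ge J_0$ and $\mathcal E\le2(J-J_0)$. The policy $v=0$ shows that $J^*=J_0$.

**Part (a).** Let $\Phi=(P-zBK)^{-1}$ as a formal series. Without noise, $x=z\Phi Bv$, and summing (6) gives $\|x\|_2\le C\|v\|_2$. So $\Phi B$ is bounded and analytic in the disc. The same holds for $\Phi P=I+z\Phi BK$. The right inverse of $[P,B]$ now shows that $\Phi$ is bounded. Hence $\det(P-zBK)$ has no zero in the closed disc, and $\Phi$ is summable.

**Part (c).** Suppose $B^\top h(1)B\xi=0$. Let $(X,U)$ be the minimizer for $d=(B\xi,0,\dots)$, so that $U(1)=0$. In the inner product defined by the cost, $(X,U)$ is orthogonal to all solutions of the homogeneous constraint. These include $Y=(X,U+\xi)$ and its shifts. Therefore
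$$\langle Y,z^kY\rangle=\langle(0,\xi),z^kY\rangle=0\qquad(k\ge1).$$
It follows that $|X(z)|_Q^2+|U(z)+\xi|_R^2=\|Y\|^2$ almost everywhere on the circle. Since $U$ is continuous, letting $z\to1$ gives $\|Y\|^2\ge|\xi|_R^2$. But orthogonality gives $|\xi|_R^2=\|Y\|^2+\|(X,U)\|^2$. Hence $(X,U)=0$ and $B\xi=0$. ∎

We record a consequence. Let $x^*=z\Phi w$ be the optimal trajectory. Every policy satisfies
$$x-x^*=z\Phi Bv,\qquad cI\preceq\operatorname{Cov}(x_1^*,\dots,x_t^*)\preceq CI\quad\text{for all }t.\tag{8}$$
The covariance bounds hold because $\Phi$ and $\Phi^{-1}$ are causal and summable.

### B.2 Proofs of Lemma 3.2 and Corollary 3.4

We prove Lemma 3.2 together with the following statement.

**Lemma B.1 (Structure of the density).**

*(a) In the part of the disc near $1$, $\rho=\sum_{j=1}^r\rho_j$. Each $\rho_j$ is analytic, real on the real axis and of rank one, and*
$$\|\rho_j(z)\|\le|1-z|^{\beta_j}\,\big|\log|1-z|\big|^C.$$

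*(b) For each $\eta\in(0,1)$ there are real matrices $\Theta,\Xi$ over $\mathcal W$ and $\lambda_0\in(0,1)$ such that*
$$\xi^\top\Theta(\lambda)\rho(\lambda)\Xi(\lambda)\xi\ge\sum_j(1-\lambda)^{\beta_j+\eta}\xi_j^2\qquad(\xi\in\mathbb R^r,\ \lambda_0\le\lambda<1).$$

*Proof.* By Theorem 3.1(c), $B^\top h(\lambda)^\top$ has rank $r$ near $1$, with its nonzero singular values bounded above and below. Singular-value interlacing gives
$$c(1-\lambda)^{\alpha_{n-r+j}}\le\sigma_j(\rho(\lambda))\le C(1-\lambda)^{\alpha_j}.\tag{9}$$
If the first $r$ columns are independent at $1$, restricting to them improves the lower bound to $c(1-\lambda)^{\alpha_j}$.

**Step 1: expansion at $z=1$.** Put $q=1-z$. A *power-log sum* is a finite sum of terms $cq^\gamma\log^pq$ with $\gamma\ge0$ and $p\in\mathbb N$. Call a function *expandable* if it is analytic for small $q\ne0$ with $|\arg q|\le3\pi/4$, and if for every $\nu$ it differs there from a power-log sum by $O(|q|^\nu)$. We show that $h$ is expandable.

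For $|z|<1$ with $z\notin[0,1]$, formula (1) gives
$$(\mathbf P^*h)(z)=h(z)-A^\top\frac{h(z)-h_0}{z}-\int_0^1W(\lambda)\frac{h(z)-h(\lambda)}{z-\lambda}\,d\lambda=P(1/z)^\top h(z)+E(z),$$
where
$$E(z)=\frac{A^\top h_0}{z}+\int_0^1\frac{(Wh)(1-y)}{y-q}\,dy .$$
The equation $\mathcal Mh=I$ becomes
$$\Psi h=I-PQ^{-1}E.\tag{10}$$
Since $\Psi(z)\to\Psi(1)\succ0$, this continues $h$ to all nonreal $z$ near $1$.

Suppose that $h$ is a power-log sum plus $O(|q|^\nu)$ on $|\arg q|\le\pi/4$. This holds for $\nu=0$. For $0\le\arg q\le3\pi/4$, deform the initial part of the path in $E$ to a segment of the ray $\arg y=-\pi/4$. The rest of the path contributes a function analytic at $q=0$. On the segment, $Wh$ is a power-log sum with positive exponents plus $O(|y|^{\nu+\alpha_1})$.

For noninteger $\gamma>0$, the integral of $y^\gamma/(y-q)$ over the segment is a multiple of $q^\gamma$ plus a convergent power series. Differentiation and limits in $\gamma$ cover logarithms and integer exponents. For the remainder, subtract from $1/(y-q)$ the terms $q^k/y^{k+1}$ with $k<\nu+\alpha_1$. Its integral is then a polynomial plus $O(|q|^{\nu+\alpha_1}|\log q|)$.

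The factors $P$ and $\Psi^{-1}$ in (10) are bounded and have expansions of all orders on this half-sector. So $h$ has an expansion there with error $O(|q|^{\nu+\alpha_1/2})$. The same holds on the conjugate half-sector, and the two expansions agree because both hold for $q>0$. By induction $h$ is expandable, and hence so is $\rho$.

**Step 2: elimination.** The *valuation* of an expandable function is the least exponent in its expansion, or $\infty$ if all terms vanish. Extend it to quotients whose denominator has finite valuation. A quotient of finite valuation $\gamma$ has modulus comparable to $|q|^\gamma|\log q|^p$ for some integer $p$.

Apply Gaussian elimination to $\rho$, always pivoting on an entry of least valuation. By (9), the first $r$ pivots have finite valuation. After $r$ steps the remainder is zero, since $\operatorname{rank}\rho\le r$. We obtain
$$\rho=\mathsf A\operatorname{diag}(p_1,\dots,p_r)\mathsf B,$$
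where the valuations of the $p_j$ are nondecreasing and the entries of $\mathsf A,\mathsf B$ have nonnegative valuation.

Each of $\mathsf A,\mathsf B$ contains, up to permutation, a unit triangular $r\times r$ submatrix. They therefore have one-sided inverses $\mathsf A^-,\mathsf B^-$ whose entries have nonnegative valuation. All four matrices are bounded by powers of $|\log q|$. Hence $\beta_j$ exists and equals the valuation of $p_j$. Together with (9), this proves Lemma 3.2 and part (a).

For (b), let $g$ be a common denominator of $\mathsf A^-$ and $\mathsf B^-$, with valuation $\gamma$. Each $p_j$ has constant sign for small $q>0$. Put
$$\Theta=q^{\eta/3-\gamma}g\operatorname{diag}(\operatorname{sign}p_j)\mathsf A^-,\qquad\Xi=q^{\eta/3-\gamma}g\,\mathsf B^-.$$
Then $\Theta\rho\Xi$ is diagonal and positive for small $q>0$, with valuations $\beta_j+2\eta/3$.

Now replace $\Theta,\Xi$ by power-log sums accurate to $O(|q|^2)$. The required inequality holds near $1$ because $\beta_j+\eta<2$. These sums have positive exponents, so their derivatives lie in the Hardy space $H^1$. By Hardy's inequality, the sums belong to $\mathcal W$. ∎

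*Proof of Corollary 3.4.* In cases (a) and (b), the two bounds of Lemma 3.2 coincide. In case (c), condition (2) holds for every $B$. Invertibility of $\mathcal M$ on $\ell^1$ makes $h(1)$ real analytic in $B$. By Theorem 3.1(c), the determinant of the first $m$ columns of $B^\top h(1)^\top$ is nonzero at $B=[e_1,\dots,e_m]$. It is therefore nonzero almost everywhere. ∎

### B.3 Proof of Theorem 3.3: Lower Bounds

Fix $\eta\in(0,1)$ and take $\Theta,\Xi,\lambda_0$ from Lemma B.1. Constants in this subsection may depend on $\eta$. Put $\kappa_\eta=\sum_j(1+2\beta_j+2\eta)^{-1}$, and define an operator on $\ell^2$ by
$$(\mathcal T\zeta)_\tau=(\tau+1)^{-1/2}\sum_{l,k\ge0}\Theta_lK_{\tau+l+k+1}\zeta_k .$$
It is Hilbert–Schmidt by (5).

**Lemma B.2 (Singular values).** *As $i\to\infty$,*
$$\sigma_i(\mathcal T)\ge\exp\big(-(1+o(1))\pi\sqrt{i/\kappa_\eta}\big).$$

*Proof.* Write $\|f\|_{\mathcal D}^2=\sum_\tau(\tau+1)|f_\tau|^2$. By (4) and Cauchy–Schwarz,
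$$\|f\|_{\mathcal D}\,\|\mathcal T\Xi g\|_2\ge\int_0^1\lambda\,f^\top\Theta\rho\,\Xi\,g\,d\lambda.\tag{11}$$
We use the coordinates $y=e^s=(1+\lambda)/(1-\lambda)$, in which the disc is $\operatorname{Re}y>0$. Let $s_0$ correspond to $\lambda_0$.

**Scalar test functions.** Fix $b>0$ and a large $L$. Put
$$a=\pi\sqrt{2/b},\qquad N=\lfloor(L/b-s_0)^2/a^2\rfloor,\qquad s_i=L/b-a\sqrt i,\qquad y_i=e^{s_i}\quad(1\le i\le N).$$
For a real polynomial $p$ of degree less than $N$, let
$$\varphi(y)=\frac{p(y)}{\prod_i(y+y_i)},\qquad f=\sqrt y\,\varphi,\qquad g=(1+y)\varphi .$$
We claim that
$$\|f\|_{\mathcal D}^2+\|g\|_2^2\le CN^4e^L\int_{s_0}^\infty f^2e^{-bs}\,ds.\tag{12}$$

Choose $\tau_i\in[s_i,s_i+N^{-2}]$ where $|f|$ is smallest, and call this smallest value $\mu_i$. The intervals are disjoint, so
$$\sum_i\mu_i^2e^{-bs_i}\le CN^2\int_{s_0}^\infty f^2e^{-bs}\,ds.\tag{13}$$

Apply Lagrange interpolation to $p$ at the points $t_i=e^{\tau_i}$. For $\operatorname{Re}y\ge0$ we have $|y-t_k|/|y+y_k|\le t_k/y_k\le e^{1/N^2}$. Also $t_i+y_k\le t_i+t_k$. Therefore
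$$|\varphi(y)|\le C\sum_i\mu_i\Lambda_i\frac{\sqrt{y_i}}{|y+y_i|},\qquad\Lambda_i=\prod_{k\ne i}\coth\frac{|\tau_i-\tau_k|}2 .\tag{14}$$

For large $N$, $|\tau_i-\tau_k|\ge a'|\sqrt i-\sqrt k|$ with $a'=(1-1/N)a$. Monotonicity and the identity $\int_{\mathbb R}\log\coth(|s|/2)\,ds=\pi^2/2$ give
$$\log\Lambda_i\le\int_0^\infty\log\coth\frac{a'|\sqrt i-\sqrt v|}{2}\,dv\le\frac{\pi^2\sqrt i}{a}+C .$$
Since $2\pi^2/a=ab$, this says that $\Lambda_i^2\le Ce^{L-bs_i}$.

We have $\|g\|_2^2=\pi^{-1}\int_{\mathbb R}|\varphi(\mathrm iv)|^2dv$. So (14) bounds both $\|g\|_2$ and $\sup|f|$ by $C\sum_i\mu_i\Lambda_i$. Moreover, $f$ is a rational function of $\sqrt y$ of degree at most $2N$. The area formula therefore gives $\|f\|_{\mathcal D}^2\le(2N+1)\sup|f|^2$. Cauchy–Schwarz and (13) now prove (12).

**Vector test functions.** In coordinate $j$, use this construction with $b=\beta_j+\eta+\frac12$. The resulting vectors $g$ form a space of dimension $\kappa_\eta L^2/\pi^2-O(L)$.

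On $[\lambda_0,1)$, the vector $f$ is a positive scalar multiple of $g$. Also $1-\lambda\ge e^{-s}$ and $f_jg_j\,d\lambda\ge f_j^2e^{-s/2}ds$. By Lemma B.1(b) and (12), this interval contributes at least $cL^{-8}e^{-L}\|f\|_{\mathcal D}\|g\|_2$ to (11).

Now require $g$, and hence $f$, to vanish to order $\lceil C'L\rceil$ at $\lambda=0$. This removes $O(L)$ dimensions. For large $C'$, the contribution of $[0,\lambda_0]$ has modulus at most $e^{-2L}\|f\|_{\mathcal D}\|g\|_2$. Thus $\|\mathcal T\Xi g\|_2\ge e^{-L-o(L)}\|g\|_2$ on a space of dimension $\kappa_\eta L^2/\pi^2-O(L)$. Since $\Xi$ is bounded, the lemma follows. ∎

Consider any $\varepsilon$-optimal policy. Write $\operatorname{Av}$ for the upper limit of Cesàro means in $t$. The seminorm $(\operatorname{Av}\mathbb E|\cdot|^2)^{1/2}$ is invariant under time shifts, and a causal filter $F$ increases it by a factor of at most $\|F\|_1$. Theorem 3.1(b) and (8) give
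$$\operatorname{Av}\mathbb E|v_t|^2+\operatorname{Av}\mathbb E|x_t-x_t^*|^2\le C\varepsilon.\tag{15}$$
Let $M=\lceil1/\varepsilon\rceil$. For a cut time $t$, define
$$\zeta=(x^*_{t-1},x^*_{t-2},\dots),\qquad Y=(x_t,\dots,x_{t+M-1}).$$

**Lemma B.3 (Information carried by the plant).** *The mutual information between $\zeta$ and $Y$ satisfies $\operatorname{Av}I(\zeta;Y)\le C$.*

*Proof.* Write $F=P-zBK$, so that $Fx=z(Bv+w)$. Let $\nu$ be the law of $Y$ under this recursion when $v$ and all states before time $t$ are set to zero.

Condition on $w_0,\dots,w_{t-2}$, which determine $\zeta$. Under both the true law and $\nu$, each $x_{t+\tau}$ is conditionally Gaussian with covariance $\Sigma$. The conditional means differ by
$$m_\tau=Bv_{t+\tau-1}-\sum_{k\ge1}F_{\tau+k}x_{t-k}.$$
Mutual information is at most the expected relative entropy to any fixed law. The chain rule therefore gives
$$I(\zeta;Y)\le\tfrac12\sum_{\tau<M}\mathbb E|m_\tau|^2_{\Sigma^{-1}}.$$
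Split $x=x^*+(x-x^*)$ and apply (5), (8) and (15). This gives
$$\operatorname{Av}\mathbb E|m_\tau|^2\le C\varepsilon+C(1+\tau)^{-1-2\alpha_1}.$$
The sum over $\tau<M$ is bounded. ∎

**Reduction to estimation.** Put $\xi_\tau=\sum_{k\ge0}K_{\tau+k+1}\zeta_k$, and define
$$\hat\xi_\tau=u_{t+\tau}-\sum_{k=0}^\tau K_kx_{t+\tau-k}\quad(\tau<M),\qquad\hat\xi_\tau=0\quad(\tau\ge M).$$
For $\tau<M$,
$$\hat\xi_\tau-\xi_\tau=v_{t+\tau}+\sum_{k\ge0}K_{\tau+k+1}(x-x^*)_{t-1-k}.$$
Hence (15) gives
$$\operatorname{Av}\mathbb E|\hat\xi_\tau-\xi_\tau|^2\le C\varepsilon.\tag{16}$$
For $\tau\ge M$, (5) and (8) give $\mathbb E|\xi_\tau|^2\le C/\tau$, uniformly in $t$.

Let $Z=\mathcal T\zeta$ and $\hat Z_\tau=(\tau+1)^{-1/2}\sum_l\Theta_l\hat\xi_{\tau+l}$. Since $\Theta$ is summable,
$$\operatorname{Av}\mathbb E\|\hat Z-Z\|_2^2\le C\sum_{\tau<M}\frac{\varepsilon}{\tau+1}+C\sum_{\tau\ge M}\frac1{\tau^2}\le C\varepsilon\log\frac1\varepsilon .$$
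Consequently, there are arbitrarily large $t$ at which both
$$I(\zeta;Y)\le C\qquad\text{and}\qquad\mathbb E\|\hat Z-Z\|_2^2\le C\varepsilon\log(1/\varepsilon).\tag{17}$$

For a controller (3), $\hat Z$ is a function of $(S_t,Y)$. The principal components $Z_i$ of $Z$ are independent Gaussians. The restrictions of $\mathcal T$ to the first $t-1$ blocks converge to $\mathcal T$ in norm. By (8), we can therefore choose $t$ so that $\operatorname{Var}Z_i\ge c\,\sigma_i(\mathcal T)^2$ for any prescribed finite range of $i$.

We use the Gaussian rate–distortion inequality (Cover and Thomas, 2006). Every estimate of a scalar Gaussian $G$ from an observation $O$ has mean squared error at least $e^{-2I(G;O)}\operatorname{Var}G$.

**Stored information.** Independence of the $Z_i$ and (17) give
$$H(S_t)+C\ge I(\zeta;S_t,Y)\ge\sum_iI(Z_i;S_t,Y)\ge\sum_i\frac12\log_+\frac{\operatorname{Var}Z_i}{C\varepsilon\log(1/\varepsilon)} .$$
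Put $L=\frac12\log(1/\varepsilon)$. By Lemma B.2, the last sum is at least
$$\sum_{i\le\kappa_\eta L^2/\pi^2}\Big(L-\pi\sqrt{i/\kappa_\eta}-o(L)\Big)=\Big(\frac{\kappa_\eta}{3\pi^2}-o(1)\Big)L^3 .$$
Letting $\varepsilon\to0$ and then $\eta\to0$ proves the lower bound on $\mathrm{Ent}$.

**Linear dimension.** For a linear controller of dimension $D$, all variables are jointly Gaussian. Some unit-norm combination $G$ of $Z_1,\dots,Z_{D+1}$ is uncorrelated with the $D$ coordinates of $S_t-\mathbb E[S_t\mid Y]$. For this combination,
$$\operatorname{Var}(G\mid S_t,Y)=\operatorname{Var}(G\mid Y)\ge c\,\sigma_{D+1}(\mathcal T)^2 .$$
By (17), $\sigma_{D+1}(\mathcal T)^2\le C\varepsilon\log(1/\varepsilon)$. Lemma B.2 gives $D\ge(\kappa_\eta/\pi^2-o(1))L^2$. Let $\eta\to0$.

**Window length.** All entries of $\rho$ have valuation at least $\beta_1$. One of them has valuation exactly $\beta_1$, and it has constant sign near $1$. Thus (4) gives
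$$\|K_l\|=l^{-1-\beta_1+o(1)}.\tag{18}$$
A window of length $k>M$ already satisfies the claimed bound. If $k\le M$, then $\hat\xi_{k-1}$ is a function of $Y$ alone. Choose arbitrarily large $t$ at which the bounds of Lemma B.3 and of (16) with $\tau=k-1$ both hold, up to constant factors. The rate–distortion inequality gives $\mathbb E|\xi_{k-1}|^2\le C\varepsilon$. By (8), $\sum_{l\ge k}\|K_l\|^2\le C\varepsilon$, and (18) completes the proof. ∎

### B.4 Proof of Theorem 3.3: Upper Bounds

**Lemma B.4 (Perturbed feedback).** *There is $c_0>0$ with the following property. Suppose a policy has the form $u=\hat Kx+e$, where $\delta\le c_0$ and*
$$\|\hat K-K\|_1\le c_0,\qquad\|\hat K-K\|_2\le\delta,\qquad\|e_t\|_{\rm rms}\le\delta\big(1+\max_{s\le t}\|x_s\|_{\rm rms}\big).$$
*Then $\sup_t\|x_t-x^*_t\|_{\rm rms}\le C\delta$ and $J-J^*\le C\delta^2$.*

*Proof.* We have $v=(\hat K-K)(x^*+z\Phi Bv)+e$. The quantity $V_t=\max_{s\le t}\|v_s\|_{\rm rms}$ is finite by induction, and (8) gives $V_t\le C\delta+Cc_0V_t$. For small $c_0$, it follows that $V_t\le C\delta$. Now apply (8) and Theorem 3.1(b). ∎

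**Window length.** Truncate $K$ after $k$ terms. By (18) and Lemma B.4, the excess cost is at most $k^{-1-2\beta_1+o(1)}$.

For the remaining two bounds, we construct controllers with excess cost at most $e^{-2L+o(L)}$ and then take $L=(\frac12+o(1))\log(1/\varepsilon)$. Call a quantity *negligible* if it is $O(e^{-CL})$ for every $C$. All $o(L)$ terms below are uniform in the indices. Put
$$b_j=\beta_j+\tfrac12,\qquad\omega=L^{3/4},\qquad\mu=L^{2/3},\qquad k_0=\lceil L^{3/2}\rceil .$$

**Linear dimension.** A delay line with $nk_0=o(L^2)$ states implements the lags $k<k_0$ exactly. All kernels below are restricted to $k\ge k_0$.

*Splitting by time scale.* Substitute $\lambda=\tanh(s/2)$ in (4). Fix $s_0>0$ so that Lemma B.1(a) applies on $\operatorname{Re}s\ge s_0$, $|\operatorname{Im}s|<\pi/2$. The range $s<s_0$ contributes a kernel of negligible $\ell^1$ norm.

For an interval $I$, let $\chi_I(s)=\pi^{-1/2}\int_Ie^{-(s-y)^2}dy$. This function is entire, and in the strip $|\chi_I(s)|\le Ce^{-\operatorname{dist}(\operatorname{Re}s,I)^2}$. Take $I_0=(-\infty,\omega]$ and $I_l=[l\omega,(l+1)\omega]$ for $l\ge1$, so that $\sum_l\chi_{I_l}=1$. Define the *pieces*
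$$K^{jl}_k=\int_{s_0}^\infty\lambda(s)^k\rho_j(\lambda(s))\,\chi_{I_l}(s)\,\lambda'(s)\,ds .$$

Let $\theta=\pi/2-1/\log L$. For $|\operatorname{Im}s|\le\theta$ we have
$$1-|\lambda|\ge ce^{-\operatorname{Re}s}/\log L,\qquad|\lambda'|\le Ce^{-\operatorname{Re}s}.$$
Up to powers of $\operatorname{Re}s$ and $\log L$, the sequence $(\lambda^k\rho_j\lambda')_k$ thus has $\ell^2$ norm at most $e^{-b_j\operatorname{Re}s}$ and $\ell^1$ norm at most $e^{-\beta_j\operatorname{Re}s}$.

Discard the pieces with $b_jl\omega\ge L$. Their sum has $\ell^2$ norm at most $e^{-L+o(L)}$ and $\ell^1$ norm $o(1)$. There remain $O(L^{1/4})$ pieces.

*Quadrature.* With negligible error, restrict the integral for each remaining piece to
$$[a,a']=[\max(s_0,l\omega-\mu),\ (l+1)\omega+\mu].$$
Let $K^{jl,N}$ be its $N$-point midpoint approximation. By the residue theorem, the error is, up to sign, the integral of the integrand times $(1+e^{\mp2\pi\mathrm iN(s-a)/(a'-a)})^{-1}$ along the upper and lower halves of the boundary of $[a,a']\times[-\theta,\theta]$.

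On the vertical sides this factor is at most $1/2$. Their contribution is negligible: either $|\chi_{I_l}|\le Ce^{-\mu^2}$, or $\operatorname{Re}s=s_0$ and $|\lambda|^{k_0}\le e^{-ck_0/\log L}$. On the horizontal sides the factor is at most $(e^{2\pi\theta N/(a'-a)}-1)^{-1}$. Hence, for $N=O(L\omega)$,
$$\begin{aligned}\|K^{jl}-K^{jl,N}\|_2&\le\exp\big(-b_jl\omega-\pi^2N/\omega+o(L)\big),\\ \|K^{jl}-K^{jl,N}\|_1&\le\exp\big(-\beta_jl\omega-\pi^2N/\omega+o(L)\big).\end{aligned}\tag{19}$$
By direct integration, these bounds also hold for $N=0$ with $K^{jl,0}=0$.

Choose $N_{jl}=\lceil\omega(L-b_jl\omega)/\pi^2\rceil$, and let $\hat K$ be the delay line plus all the $K^{jl,N_{jl}}$. Then $\|\hat K-K\|_2\le e^{-L+o(L)}$. Since $l\omega/2<L/(1+2\beta_j)$, we also have $\|\hat K-K\|_1=o(1)$. Lemma B.4 gives the required cost.

Each node contributes a geometric sequence times a real matrix of rank at most one, so it needs one state. The total dimension is
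$$nk_0+\sum_{j,l}N_{jl}=(1+o(1))\sum_j\frac{L^2}{2\pi^2b_j}=\Big(\frac\kappa{\pi^2}+o(1)\Big)L^2,$$
which proves the upper bound on $\mathrm{Dim}$.

**Stored information.** Round each observation to $\bar x_t\in e^{-L}\mathbb Z^n$, and keep the last $k_0$ rounded values. We implement each discretized piece separately.

*Step 1: coordinates.* Fix a piece and put $T=\lceil e^a\rceil=e^{l\omega+o(L)}$. Write its kernel as
$$K^{jl,N_{jl}}_{k_0+k}=\sum_i\lambda_i^k\Gamma_i=\mathsf C\mathsf F^k\mathsf G,\qquad e^{-2\omega}/T\le1-\lambda_i\le4/T .$$
Choose a minimal realization, of dimension $N\le N_{jl}$, with observability Gramian $I$ and controllability Gramian $\operatorname{diag}(\sigma_i^2)$. The $\sigma_i$ are its Hankel singular values. The Hankel operator of $K^{jl,i-1}$ has rank less than $i$, so (19) gives
$$\sigma_i\le\exp\big(-\beta_jl\omega-\pi^2(i-1)/\omega+o(L)\big).\tag{20}$$

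We need three properties of this realization.

First, $\mathsf F^\top\mathsf F+\mathsf C^\top\mathsf C=I$. So $\|\mathsf F\|\le1$, and taking determinants gives
$$\|\mathsf C\|^2\le1-(\det\mathsf F)^2\le8N/T.\tag{21}$$

Second, the Schur form of $\mathsf F$ is a diagonal matrix plus a strictly triangular matrix of norm at most $2$. Hence $\|\mathsf F^k\|\le(1+2k)^N(\max_i\lambda_i)^{k-N}$ for $k\ge N$. At $k_1=\lceil Te^{2\omega}L^4\rceil$ this bound is negligible. Therefore
$$\sum_{p\ge0}\|\mathsf F^{pT}\|\le e^{o(L)},\qquad\sum_{k\ge k_1}\|\mathsf F^k\|\ \text{ is negligible}.\tag{22}$$

Third, the norm of a state equals the $\ell^2$ norm of its free output. For every polynomial $f$, this gives
$$\|f(\mathsf F)\mathsf G\|\le\sum_i\frac{|f(\lambda_i)|\,\|\Gamma_i\|}{\sqrt{1-\lambda_i^2}}\le e^{O(L)}\max_i|f(\lambda_i)|.\tag{23}$$

*Step 2: infrequent updates.* The ideal state of the piece is $\mathsf z_t=\sum_{k\ge0}\mathsf F^k\mathsf G\bar x_{t-k_0-k}$. At each multiple $t_0$ of $T$, we store an approximation $\hat{\mathsf z}\in e^{-L}\sqrt T\,\mathbb Z^N$. During the following $T$ steps we maintain the moments
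$$m_p(t)=T^{-p}\sum_{k<t-t_0}\binom kp\bar x_{t-k_0-k},\qquad0\le p<L .$$
They satisfy
$$m_0(t+1)=m_0(t)+\bar x_{t+1-k_0},\qquad m_p(t+1)=m_p(t)+m_{p-1}(t)/T\quad(p\ge1).$$
Run these recursions with rounding step $e^{-L^{5/4}}$, obtaining $\hat m_p$. Since $(1+1/T)^T\le e$, the accumulated error is negligible. Use the state estimate
$$\tilde{\mathsf z}_t=\mathsf F^{t-t_0}\hat{\mathsf z}+\sum_{p<L}T^p(\mathsf F-I)^p\,\mathsf G\,\hat m_p(t),$$
and output $\mathsf C\tilde{\mathsf z}_t$. At time $t_0+T$, round $\tilde{\mathsf z}$ to obtain the new $\hat{\mathsf z}$, and reset the moments.

For $k\le T$, the omitted terms in $\lambda_i^k=\sum_p\binom kp(\lambda_i-1)^p$ sum to at most $\sum_{p\ge L}4^p/p!$, which is negligible. Put $X_t=1+\max_{s\le t}\|x_s\|_{\rm rms}$. By (23), each period introduces a state error of root mean square at most $e^{-L}\sqrt{NT}\,X_t$. By (22),
$$\|\tilde{\mathsf z}_t-\mathsf z_t\|_{\rm rms}\le\sqrt T\,e^{-L+o(L)}X_t.\tag{24}$$
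The factor $\sqrt T$ cancels against (21), so the output error is at most $e^{-L+o(L)}X_t$.

The control input is the sum of the outputs of the delay line and of all pieces. Lemma B.4 applies with $\delta=e^{-L+o(L)}$. It gives the required cost, together with $X_t\le C$ and $\|\bar x_t-x_t^*\|_{\rm rms}\le e^{-L+o(L)}$.

*Step 3: entropy.* An integer-valued variable with root mean square at most $y$ has entropy at most $\log(1+y)+C$. The delay line holds $O(L^{3/2})$ integers, each of entropy $O(L)$. The moments of all pieces comprise $O(L^{5/4})$ integers, each of entropy $O(L^{5/4})$. Together they contribute $O(L^{5/2})$.

It remains to count the stored states. Coordinate $i$ of $\mathsf z_t$ is a filter applied to $\bar x$. This filter has $\ell^2$ norm $\sigma_i$. By (22), its $\ell^1$ norm is at most $\sqrt{k_1}\,\sigma_i$ plus a negligible term.

Apply the $\ell^2$ bound to $x^*$, using (8), and the $\ell^1$ bound to $\bar x-x^*$. Since $\sqrt{k_1}\le e^{L/(1+2\beta_j)+o(L)}$, the coordinate has root mean square at most $C\sigma_i$ plus a negligible term. By (20) and (24), the corresponding stored integer has entropy at most
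$$\big(L-b_jl\omega-\pi^2(i-1)/\omega\big)_++o(L).$$

There are $O(L^2)$ such integers. Summing over $i$, and then over the retained pieces, gives
$$\sup_tH(S_t)\le\sum_{j,l}\frac{\omega(L-b_jl\omega)^2}{2\pi^2}+o(L^3)=\sum_j\frac{L^3}{6\pi^2b_j}+o(L^3)=\Big(\frac\kappa{3\pi^2}+o(1)\Big)L^3 .$$
With $L=(\frac12+o(1))\log(1/\varepsilon)$, this matches the lower bound of Appendix B.3. ∎
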